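# Variance-Dependent Regret with Optimal Policy Switching Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how often a learner must change its policy to obtain variance-dependent regret in episodic tabular Markov decision processes (MDPs) with $S$ states, $A$ actions, horizon $H$ and $K$ episodes. Existing algorithms whose regret is polylogarithmic at zero variance come with switching bounds of order at least $HSA\log K$. Worst-case $\sqrt K$ regret needs only $HSA\log\log K$ switches. We show that whether this exponential difference can be removed depends on who chooses the initial state.

For a fixed initial state, we give a polynomial-time algorithm with the optimal $O(HSA\log\log K)$ switches and regret $\tilde O(\sqrt{\mathcal V HSAK}+\mathrm{poly}(S,A,H))$. Here $\mathcal V$ is the unknown total variance of the optimal value function. For adversarial initial states, we prove that the same guarantee requires $\Theta(HSA\log K/\log\log K)$ switches, already on MDPs of size polylogarithmic in $K$. Knowing the maximum conditional variance removes this penalty. Finally, $\Omega(\log K/\log\log K)$ batches are necessary even when the initial state is fixed and the variance is known to be zero.

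## 1 Introduction

In reinforcement learning (RL), an agent learns to act in an unknown environment by interacting with it. We consider episodic tabular MDPs with step-dependent transitions. Over $K$ episodes, or $T=HK$ steps, the minimax regret is $\tilde\Theta(\sqrt{H^2SAT})$ for large $T$ (Jin et al., 2018; Zhang et al., 2020).

Many MDPs are much easier than this rate suggests. One reason is that the optimal value of the next state may fluctuate very little. Zanette & Brunskill (2019) measured this by the maximum conditional variance $\mathbb Q^\star$. Zhou et al. (2023) and Zhang et al. (2024) refined it to total variances such as $\mathcal V\le H\mathbb Q^\star$. Their algorithms are not told the variance, and their regret becomes polylogarithmic in $K$ when it vanishes.

A second concern is that each new policy may be expensive to deploy (Bai et al., 2019). Zheng et al. (2025) treated the two concerns together. They bounded the regret of UCB-Advantage in terms of $\mathbb Q^\star$ and the minimum gap, and they bounded its switching cost on the same instances. That switching bound grows like $\log K$, as do those of later variance-aware algorithms (Zhang et al., 2025; 2026). Yet if one asks only for worst-case $\sqrt K$ regret, $\Theta(HSA\log\log K)$ switches are necessary and sufficient (Qiao et al., 2022). This leads to the following question:

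> *How many policy switches does it take to adapt to the variance of an MDP?*

The difficulty lies in the two parts of a Bernstein bonus, $\sigma/\sqrt n+H/n$. Suppose that a visit count grows from $n$ to $n'$ between two updates. The two parts then contribute $\sigma n'/\sqrt n$ and $Hn'/n$ to the regret bound. A schedule with $\log\log K$ updates takes $n'\approx\sqrt{Kn}$. The first contribution becomes the desired $\sigma\sqrt K$, but the second is polynomial in $K$ even when $\sigma=0$. The term $H/n$ cannot be dropped, because it protects against transitions that have not been seen yet.

**Summary of our contributions.** We answer the question for both fixed and adversarial initial states, and the answers differ exponentially.

- **Optimal Switching Cost with a Fixed Initial State.** Our algorithm uses $O(HSA\log\log K)$ switches and has regret
$$\tilde O\big(\sqrt{\mathcal V HSAK}+\mathrm{poly}(S,A,H)\big).\tag{1}$$
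The leading term is simultaneously variance-dependent, first-order and minimax optimal.

- **A Lower Bound for Adversarial Initial States.** This is the protocol of Zheng et al. (2025). Every algorithm with expected regret at most $R(1+\sqrt{\mathbb Q^\star K})$ needs
$$\Omega\Big(HSA\cdot\min\Big\{S,\Big\lfloor\frac{\log K}{5\log (8R)}\Big\rfloor\Big\}\Big)\tag{2}$$
switches on some deterministic MDP. The dependence on $\log K/\log R$ is attained. If $\mathbb Q^\star$ is known, $O(HSA\log\log K)$ switches again suffice.

- **A Separation Between Switches and Batches.** A learner that sees data only between batches needs $\Omega(\log K/\log\log K)$ batches to achieve (1), even with a fixed initial state.

- **Technical Novelty.** We remove the effect of the term $H/n$ by sampling each state-action-step triple along its cheapest route. The costs of the routes must be accurate up to an error proportional to the unknown standard deviation, although no confidence interval can be that short. We obtain such costs from a reference function that is settled without an accuracy parameter, together with a test that decides when to replace an estimate.

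## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and use $\mathbb I$ for indicators. The notation $\tilde O$ hides powers of $\log(SAHK/\delta)$. We assume $K\ge4$.

**Tabular episodic MDP.** A triple $z=(s,a,h)$ has a transition law $P_z$ and a deterministic reward $r(z)\in[0,1]$. Both are unknown, and the reward is revealed on the first visit. There are $Z=HSA$ triples. We regard the step as part of the state. For a function $f$ of the next state, $P_zf$ and $\mathbb V_z(f)$ are its mean and variance, and we often omit the subscript.

The initial state is either *fixed*, in which case we call it $s_1$, or *adversarial*, in which case it is chosen arbitrarily in each episode. An i.i.d. initial state reduces to a fixed one by adding a step, whose variance is then counted.

**Policies and value functions.** Policies are deterministic and Markov. The learner may choose them at random. We write $V^\pi,V^\star,Q^\star$ for the usual value functions and $\Delta(z)=V^\star(s)-Q^\star(z)$ for the gap. Let $w_\pi(z)$ be the probability that $\pi$ visits $z$ from the given initial state, and put
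$$\langle f\rangle_\pi=\sum_z w_\pi(z)f(z).$$
If $\pi^k$ is played in episode $k$, then
$$\mathrm{Regret}(T)=\sum_{k=1}^K (V^\star-V^{\pi^k})(s_1^k)=\sum_{k=1}^K\langle\Delta\rangle_{\pi^k}.$$

**Variance.** Let $\sigma(z)^2=\mathbb V_z(V^\star)$.

**Definition 2.1.** The *maximum conditional variance* is $\mathbb Q^\star=\max_z\sigma(z)^2$. The *total variance* is $\mathcal V=\max\langle\sigma^2\rangle_\pi$, where the maximum is over policies and permitted initial states.

For a fixed initial state,
$$\mathcal V\le\min\{H\mathbb Q^\star,\ 2HV^\star(s_1)\}.\tag{3}$$
Indeed, telescoping gives $\langle\sigma^2\rangle_\pi\le\langle (V^\star)^2-(PV^\star)^2\rangle_\pi\le 2H\langle V^\star-PV^\star\rangle_\pi=2HV^\star(s_1)$.

**Policy switching cost.**

**Definition 2.2.** The *switching cost* is $N_{\rm switch}=\sum_{k<K}\mathbb I[\pi^{k+1}\ne\pi^k]$.

This is the global cost used by Qiao et al. (2022). The local cost used by Zheng et al. (2025) counts every changed action. It lies between $N_{\rm switch}$ and $HS\cdot N_{\rm switch}$, so our lower bound also applies to it.

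## 3 Main results

### 3.1 Variance-Dependent Regret with a Fixed Initial State

Our algorithm, Cover-Advantage, consists of a warm-up and an optimistic phase. It is specified in Appendix C.1, and its only inputs are $S,A,H,K,\delta$.

**Theorem 3.1.** *Suppose that the initial state is fixed, and let $\delta\in(0,1)$. Cover-Advantage runs in polynomial time and always has $N_{\rm switch}=O(HSA\log\log K)$. With probability at least $1-\delta$,*
$$\mathrm{Regret}(T)\le O\Big(\sqrt{\mathcal V HSAK\log^3(SAT/\delta)}\Big)+\tilde O(H^{20}S^{15}A^8).$$

By (3), the leading term is $\tilde O(\sqrt{\min\{\mathbb Q^\star,V^\star(s_1)\}HSAT})$. The order of the switching cost is optimal as $K\to\infty$: for $S\le A^{H/2}$, even worst-case $\tilde O(\sqrt T)$ regret requires $\Omega(HSA\log\log T)$ switches (Qiao et al., 2022, Theorem 4.2).

**Comparisons with Zhang et al. (2024).** Their MVP algorithm has regret $\tilde O(\sqrt{\mathcal VHSAK}+H^2SA)$ and makes $O(HSA\log K)$ switches. We keep this leading term and reduce the dependence of the switching cost on $K$ exponentially. Our additive term is much larger, and we have not tried to optimize it.

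**Comparisons with Qiao et al. (2022) and Zhang et al. (2022).** These algorithms have doubly logarithmic adaptivity. However, their regret bounds remain of order $\sqrt K$ when $\mathcal V=0$, whereas ours is polylogarithmic.

**Comparisons with Zheng et al. (2025) and Zhang et al. (2026).** At $\mathbb Q^\star=0$, their best regret bounds scale as $\Delta_{\min}^{-1/3}$, where $\Delta_{\min}$ is the smallest positive gap. Their switching bounds contain a $\log K$ term. Theorem 3.1 has neither dependence. On the other hand, their algorithms are model-free and allow adversarial initial states. Ours stores transition counts, and Section 3.3 shows that its assumption on the initial state cannot be removed.

### 3.2 Our Technical Tool: Cost-Limited Covers

Suppose that we know costs $c(z)\ge0$ that approximate the gaps. Given a time budget $t$ and a regret budget $t\epsilon$, we can afford to run a policy $\pi$ for about $t\epsilon/(\epsilon+\langle c\rangle_\pi)$ episodes. The number of affordable samples of $z$ is therefore about
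$$t\epsilon\max_\pi\frac{w_\pi(z)}{\epsilon+\langle c\rangle_\pi}.$$
A single policy attains this maximum. So $Z$ switches yield counts $n(z)$ with
$$\Big\langle\frac1{n+1}\Big\rangle_\pi\lesssim\frac Zt+\frac{Z}{t\epsilon}\langle c\rangle_\pi\qquad\text{for every }\pi.\tag{4}$$
We call this a *cost-limited cover*. The ratio is the one used in inverse gap weighting with policy covers (Foster et al., 2021).

The point of (4) is that a regret budget $t\epsilon=\tilde O(\mathrm{poly}(S,A,H))$ is enough. Such a budget makes the $H/n$ part of every policy's bonus a small fraction of that policy's own regret, apart from a term of order $1/t$.

The cover is affordable only if the error in $c$ vanishes with the variance. We estimate values by a reference-advantage decomposition that uses frequently observed transitions and falls back on the reference function elsewhere. At states whose reference is not yet settled, the analysis substitutes $Q^\star$. This device is modeled on the surrogate reference functions of Zheng et al. (2025).

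### 3.3 Adversarial Initial States and Batches

A cover is built once for each time scale because the cheapest route to a triple does not change. An adversary can instead reveal cheaper and cheaper routes, one initial state at a time. Each new route forces the learner to revisit a constant fraction of all triples.

**Theorem 3.2.** *Let $S\ge6$, $A\ge2$, $H\ge2\log_2S+3$ and $R\ge1$. Suppose that an algorithm satisfies $\mathbb E[\mathrm{Regret}(T)]\le R(1+\sqrt{\mathbb Q^\star K})$ for every MDP of this size and every sequence of initial states. Then there are a deterministic MDP and a sequence of initial states, fixed in advance, for which*
$$\mathbb E[N_{\rm switch}]\ge\frac{HSA}{48}\min\Big\{S,\Big\lfloor\frac{\log K}{5\log(8R)}\Big\rfloor\Big\}.$$

**Theorem 3.3.** *With adversarial initial states, each of the following is achievable with probability at least $1-\delta$.*

*(a) For any integer $\rho\in[2,K]$: regret $\tilde O(\sqrt{\rho\mathcal VHSAK}+\rho H^3S^2A)$ with $O(HSA\log K/\log\rho)$ switches.*

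*(b) Given a number $\bar{\mathbb Q}\ge\mathbb Q^\star$: regret $\tilde O(\mathrm{poly}(S,A,H)(1+\sqrt{\bar{\mathbb Q}K}))$ with $O(HSA\log\log K)$ switches.*

Part (a) is MVP with its doubling ratio replaced by $\rho$. We include it to show that Theorem 3.2 is tight. Take $S\ge\log K$, with $S,A,H$ polylogarithmic in $K$ and as in Theorem 3.2, and take $\rho=\lceil\log K\rceil$. The optimal switching cost for guarantee (1) is then
$$\Theta(HSA\log K/\log\log K).$$
By Theorems 3.1 and 3.3(b), this penalty needs both an adversary and an unknown variance.

A *batched* algorithm chooses the length and all policies of its next batch using only the data from completed batches. For minimax regret, $O(H+\log\log K)$ batches suffice (Zhang et al., 2022). Variance-dependent regret behaves differently.

**Theorem 3.4.** *Let $S=A=H=2$, fix the initial state, and let $R\ge1$. Suppose that a batched algorithm has expected regret at most $R$ whenever $\mathbb Q^\star=0$. Then, on some deterministic MDP, it uses at least $\frac12\lfloor\log K/\log(18R)\rfloor$ batches in expectation.*

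## 4 Proof Sketch of Theorem 3.1

The complete proof is in Appendix C. Here $\approx$ and $\lesssim$ hide logarithms and polynomials in $S,A,H$.

**Step 1: Settling the reference function.** We settle values backward from the last step, each along one transition that has been seen several times. A transition seen several times in $k$ episodes can be traversed with probability at least $1/k$. Its optimal value therefore deviates from the mean by at most $\sqrt{\mathcal Vk}$. In particular, the reference is exact when $\mathcal V=0$.

**Step 2: Turning coverage into accuracy.** Suppose that all nearly optimal policies are covered at scale $t_{i-1}$. Then our estimate has error $\eta_{i-1}\approx\sqrt{\mathcal Vt_i}/t_{i-1}$ throughout phase $i$, which lasts about $t_i$ episodes. We choose $t_i=K_0^{1-(2/3)^i}$, where $K_0$ is $K$ divided by a polynomial. Each phase then has regret $t_i\eta_{i-1}\approx\sqrt{\mathcal VK_0}$, and there are $O(\log\log K)$ phases.

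**Step 3: Finding the budget without knowing the variance.** Each phase runs two covers. The first has a fixed polynomial budget. It produces an observable bound $\epsilon\lesssim\eta_{i-1}+1/t_i$ on the current error. The second has budget $t_i\epsilon$.

If $\epsilon>\eta_i$, the second cover is rich enough for Step 2, and the new estimate passes an accuracy test. If $\epsilon\le\eta_i$, the old estimate is already accurate enough, and the test prevents us from losing that accuracy. The learner need not know which case holds.

**Step 4: Bounding the remaining regret.** After the warm-up, (4) absorbs the $H/n$ terms of an optimistic algorithm. The variance terms that remain tolerate a doubly logarithmic update schedule.

## 5 Conclusion

Adapting to the variance does not increase the order of the switching cost when the initial state is fixed. It increases the dependence on $K$ exponentially when an adversary chooses among many initial states, and it has the same effect on the number of batches.

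We leave three questions open:

- Can the additive term in Theorem 3.1 be made small?
- Does a model-free algorithm attain that theorem?
- What is the exact adversarial switching cost when $S$ is much smaller than $\log K/\log\log K$?

---

Appendix A discusses related work, and Appendix B collects general lemmas. Appendix C proves Theorem 3.1, Appendix D proves the two lower bounds, and Appendix E proves Theorem 3.3.

## A Related work

**Variance-dependent regret.** Beyond the works in Section 1, Chen et al. (2025) combine variance with individual gaps. Zhao et al. (2026) obtain variance-dependent regret in linear MDPs with logarithmically many updates. Our optimistic phase uses the monotone bonus of Zhang et al. (2021), and Lemma C.5 is a standard consequence of it.

**RL with low switching cost.** The grid $K^{1-2^{-j}}$ goes back to Cesa-Bianchi et al. (2013). We take from Qiao et al. (2022) and Zhang et al. (2022) the idea of exploring one step at a time in a model from which rare transitions have been removed. In our setting this exploration must also respect a regret budget that the learner does not know. The tree with a waiting state in Appendix D follows Domingues et al. (2021). The new ingredient there is the sequence of initial states.

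**Variance reduction in RL.** Settled reference functions are due to Zhang et al. (2020) and Li et al. (2021), who settle them at a prescribed accuracy. Our settling rule has no accuracy parameter, and its error scales with the variance of the instance.

## B General Lemmas

Set
$$\iota=\lceil\log(7SZK/\delta)\rceil,\qquad I=\lceil\log_{3/2}\log_2K\rceil,\qquad N_0=4SZ\iota,\qquad m=25HN_0.$$
An *edge* is a pair $(z,s')$. We write $p=P_z(s')$ for its probability and $\hat p$ for its frequency among the first $n$ samples of $z$. The symbols $\hat P$ and $\hat{\mathbb V}$ denote the corresponding empirical law and variance. Put $w_k=w_{\pi^k}$ and $\bar w(z)=\max w_\pi(z)$, where the maximum is over policies and permitted initial states.

**Lemma B.1.** *For any algorithm, the following statements hold together with probability at least $1-\delta$. We call this event $\mathcal E$.*

*(a) For all edges and $n\le K$, $\ |\sqrt{\hat p}-\sqrt p|\le\sqrt{\iota/n}$.*

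*(b) For all $z$ and $n\le K$, $\ |(\hat P-P)V^\star|\le\sqrt{2\hat{\mathbb V}(V^\star)\iota/n}+3H\iota/n$.*

*(c) If $z$ is visited $N$ times in an interval of episodes, then $\sum_kw_k(z)\le2N+2\iota$ over that interval.*

*(d) If an edge is traversed at least $4\iota$ times in the first $k$ episodes, then $k\bar w(z)p\ge1$.*

*Proof.* For (a), Chernoff's bound gives $\Pr[\mathrm{kl}(\hat p,p)>\iota/n]\le2e^{-\iota}$, and $\mathrm{kl}(\hat p,p)\ge(\sqrt{\hat p}-\sqrt p)^2$.

Statement (b) is the empirical Bernstein inequality for i.i.d. variables in $[0,H]$ (Audibert et al., 2009, Theorem 1). For given $z$ and $n$, it fails with probability at most $3e^{-\iota}$.

For (c), fix $z$ and the first episode of the interval. The process $\exp\sum_k(w_k(z)/2-\mathbb I[z\text{ is visited in episode }k])$ is a supermartingale. By Ville's inequality, it exceeds $e^\iota$ with probability at most $e^{-\iota}$.

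For (d), take the largest $k\le K$ with $k\bar w(z)p<1$. The probability of $4\iota$ traversals by then is at most $\binom{k}{4\iota}(\bar w(z)p)^{4\iota}\le1/(4\iota)!\le e^{-\iota}$.

A union bound gives a total failure probability of at most $7SZKe^{-\iota}\le\delta$. ∎

A *snapshot* consists of all counts at some moment. In a snapshot with visit counts $n(z)$, an edge is *frequent* if it has been traversed at least $m$ times. Define
$$\tilde P_z(s')=\hat p\,\mathbb I[(z,s')\text{ is frequent}],\qquad u(z)=\min\Big\{1,\frac{4Sm}{n(z)+1}\Big\}.$$
The sub-probability kernel $\tilde P$ defines a *truncated model*, in which missing mass ends the episode. We write $\tilde w_\pi$ and $\langle\cdot\rangle^{\rm tr}_\pi$ for the analogues of $w_\pi$ and $\langle\cdot\rangle_\pi$ in that model.

**Lemma B.2.** *On $\mathcal E$, every snapshot has the following properties.*

*(a) On a frequent edge, $p/\hat p$ and $\hat p/p$ are at most $1+\frac1{2H}$. Hence the true and truncated probabilities of a path of frequent edges are within a factor of $2$.*

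*(b) The infrequent edges out of $z$ have total probability at most $u(z)$. Also, $1-\tilde P_z1\le u(z)$.*

*(c) For every $f$, $\ |(P-\tilde P)f|\le\sqrt{uPf^2}$. If $|f|\le H$, then also $|(P-\tilde P)f|\le\sqrt{u\tilde Pf^2}+Hu$.*

*(d) If $f\ge0$, then $\langle f\rangle^{\rm tr}_\pi\le2\langle f\rangle_\pi$. If $0\le f\le H$, then $\langle f\rangle_\pi\le2\langle f+H^2u\rangle_\pi^{\rm tr}$.*

*Proof.* On a frequent edge, $n\hat p\ge m\ge100H^2\iota$. Hence $|\sqrt{p/\hat p}-1|\le1/(10H)$, which gives (a).

Statements (b) and (c) are immediate if $n=0$. Otherwise, an infrequent edge has $\hat p<m/n$, and therefore $p\le2m/n\le4m/(n+1)$. This gives (b).

On a frequent edge, $(p-\hat p)^2\le5\iota\min(p,\hat p)/n$ and $|p-\hat p|\le\min(p,\hat p)$. Together with the bound for infrequent edges, these give
$$\sum_{s'}\frac{(p-\tilde P_z(s'))^2}{p}\le u,\qquad\sum_{\text{frequent }s'}\frac{(p-\hat p)^2}{\hat p}\le u.$$
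Now (c) follows from Cauchy–Schwarz and (b).

For (d), apply (a) to the paths of frequent edges. A trajectory leaves these paths with probability at most $2\langle u\rangle^{\rm tr}_\pi$, and afterward it accumulates at most $H^2$. ∎

## C Proof of Theorem 3.1

### C.1 Algorithm details

The algorithm uses the constants
$$\Gamma=32HSmZ,\qquad B=2000H^2\Gamma\iota,\qquad\kappa=N_0+16IZ\iota,\qquad\theta=10^8H^2\Gamma\sqrt\kappa,$$
$$K_0=\max\{1,K/(I^2Z\theta^2)\},\qquad t_i=K_0^{1-(2/3)^i}.$$
Note that $t_0=1$, $t_I\ge K_0/2$ and $t_i^{3/2}/t_{i-1}=\sqrt{K_0}$.

**Settling rule.** This rule is in force throughout the warm-up. States at step $H+1$ are settled, with $V^{\rm R}=0$. After each episode, we apply the following for $h=H,\dots,1$.

- An unsettled triple $z$ settles if some edge $(z,s')$ to a settled state has been traversed at least $4\iota$ times. We choose one such edge and permanently set $Q^{\rm R}(z)=r(z)+V^{\rm R}(s')$.
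- A state settles when all its triples have settled. We then set $V^{\rm R}(s)=\max_aQ^{\rm R}(s,a)$.

At an unsettled state, the policy always plays the first unsettled action. This overrides all other instructions in the warm-up. For the analysis only, we put $Q^{\rm R}=Q^\star$ at unsettled states.

**Estimates.** The *estimate* of a snapshot is defined by backward induction:
$$Q(z)=Q^{\rm R}(z)+\tilde P_z\big(r(z)+V-Q^{\rm R}(z)\big),\qquad V(s)=\max_aQ(s,a).\tag{5}$$
Its cost, temporal difference and residual are
$$c(z)=V(s)-Q(z),\qquad Y_z(s')=r(z)+V(s')-Q(z),\qquad\zeta(z)=P_zY_z.$$
Equation (5) is a convex combination, so $0\le c\le H$ and $|Y|\le H$. We call $Q$ *$\epsilon$-accurate* if
$$\langle|\zeta|\rangle_\pi\le\tfrac12\langle c\rangle_\pi+\epsilon\quad\text{for all }\pi.$$

**Certificates.** Let $\tilde P'$ and $u'$ belong to the current snapshot, which may be later than the one that defines $Q$. Using the current truncated model, put
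$$\bar\zeta=|\tilde P'Y|+\sqrt{u'\tilde P'Y^2}+Hu',\qquad\mathrm{Cert}(Q)=\max_\pi\big\langle2\bar\zeta+2H^2u'-c/4\big\rangle^{\rm tr}_\pi.$$
The greedy policy has zero cost, so $\mathrm{Cert}(Q)\ge0$.

**The subroutine $\mathrm{Cover}(Q,t,\epsilon)$.** Process all triples $z$ in order of increasing step. For each one, use the current snapshot to compute
$$N=t\epsilon\max_\pi\frac{\tilde w_\pi(z)}{\epsilon+\langle c\rangle^{\rm tr}_\pi}.$$
If $N<1$, skip $z$. Otherwise, set $b=t\epsilon/N$ and solve
$$L(s)=\max_a\big\{b\,\mathbb I[(s,a)=z]-c(s,a)+\tilde P_{s,a}L\big\},\tag{6}$$
with terminal value $0$. Play a maximizing action at every settled state until $z$ has been visited $\lfloor N\rfloor$ more times. We call these episodes a *run*. Ties are broken by a fixed rule.

**Optimistic refresh.** A refresh uses the current counts to compute
$$\bar Q(z)=\min\Big\{H,\ r(z)+\hat P_z\bar V+\max\Big\{3\sqrt{\hat{\mathbb V}_z(\bar V)\iota/n(z)},\ 9H\iota/n(z)\Big\}\Big\},\qquad\bar V(s)=\max_a\bar Q(s,a).\tag{7}$$
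Here $\bar Q(z)=H$ if $n(z)=0$. The greedy policy is played until the next refresh.

> **Algorithm 1: Cover-Advantage**
>
> 1. Play any fixed policy until $s_1$ is settled. Let $Q$ be the estimate of the current snapshot, and set $\epsilon=\infty$.
> 2. For $i=1,\dots,I$:
>    - (a) Run $\mathrm{Cover}(Q,t_i,B/t_i)$.
>    - (b) Set $\epsilon\leftarrow\min\{\epsilon,\mathrm{Cert}(Q)\}+B/t_i$.
>    - (c) Run $\mathrm{Cover}(Q,t_i,\epsilon)$.
>    - (d) Let $Q'$ be the estimate of the current snapshot. If $\mathrm{Cert}(Q')\le\epsilon$, set $Q\leftarrow Q'$.
> 3. From the current snapshot, compute $\hat w(z)=\max_\pi\tilde w_\pi(z)$ and $K_z=\max\{1,\hat w(z)\lceil K/Z\rceil\}$.
> 4. Refresh now and after every $\lceil K/Z\rceil$ further episodes. Also refresh whenever the count of some $z$ reaches one of the numbers $\ell_j(z)=\lceil K_z^{1-2^{-j}}\rceil$, $0\le j\le I$.

Steps 1 and 2 form the warm-up. The algorithm stops after episode $K$, wherever it is.

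The number $N$ is obtained from a linear-fractional program over occupancy measures, and all other computations are dynamic programs. Hence the running time is polynomial. Settling causes at most $Z$ switches, runs cause at most $2IZ$, and refreshes cause at most $(I+2)Z+1$. This proves the switching bound in Theorem 3.1.

### C.2 Key lemmas

We work on $\mathcal E$. The proof uses $\mathcal V$ only as an upper bound, so we may assume $\mathcal V\ge1/K$. Put
$$\xi_z(s')=V^\star(s')-P_zV^\star,\qquad G=Q-Q^\star,\qquad g=V-V^\star.$$
Equation (5) gives
$$G=\tilde P(\xi+g)+(1-\tilde P1)(Q^{\rm R}-Q^\star).\tag{8}$$
Let $q_k$ be the expected number of visits to unsettled states in episode $k$, given the past.

**Lemma C.1.** *While the settling rule is in force, the following hold.*

*(a) At most $N_0$ episodes visit an unsettled state, and both ends of every frequent edge are settled. Moreover, $\sum_kq_k\le3ZN_0$.*

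*(b) After at most $k$ episodes, $|Q^{\rm R}-Q^\star|\le H\sqrt{\mathcal Vk}$. Every estimate satisfies $|G|\le H\sqrt{\mathcal Vk}$ as well.*

*Proof.* (a) Consider the last unsettled state in an episode. The learner plays an unsettled triple there and moves to a settled state. This edge was previously traversed fewer than $4\iota$ times, because otherwise the triple would have settled. There are $SZ$ edges, so there are at most $4SZ\iota=N_0$ such episodes.

Since $m>N_0$, every frequent edge has appeared in an episode that visited only settled states. Finally, apply Lemma B.1(c) to each triple over the episodes before its state settles. This gives $\sum_kq_k\le Z(2N_0+2\iota)\le3ZN_0$.

(b) Every edge satisfies $\bar w(z)p\,\xi_z(s')^2\le\bar w(z)\sigma(z)^2\le\mathcal V$. By Lemma B.1(d), every settling edge and every frequent edge therefore has $|\xi|\le\sqrt{\mathcal Vk}$. Backward induction bounds the error at step $h$ by $(H-h+1)\sqrt{\mathcal Vk}$, first for $Q^{\rm R}$ and then, through (8), for $Q$. ∎

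The first sentence of part (a) does not use $\mathcal E$. It shows that the algorithm never needs a value at an unsettled state. It also shows that when a state settles, an existing estimate changes at that state alone. We refer to the resulting functions as later *versions* of the same estimate.

In the next two lemmas, $u$ belongs to the snapshot that defines $Q$, and $\beta$ is an upper bound on both $|G|$ and $|Q^{\rm R}-Q^\star|$. Define
$$\psi=16\sqrt{uPY^2}+8\beta u.$$

**Lemma C.2.**

*(a) If $Q$ is $\epsilon$-accurate, then $\frac12\langle c\rangle_\pi-2\epsilon\le\langle\Delta\rangle_\pi\le\frac32\langle c\rangle_\pi+2\epsilon$ for all $\pi$.*

*(b) The current version of $Q$ and all later versions are $\mathrm{Cert}(Q)$-accurate.*

*(c) We have $|\zeta|\le\psi$ and $\mathrm{Cert}(Q)\le\max_\pi\langle\psi+9H^2u'-c/8\rangle_\pi$.*

*Proof.* (a) Telescoping gives
$$V^\pi(s_1)=V(s_1)-\langle c\rangle_\pi+\langle\zeta\rangle_\pi.\tag{9}$$
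Apply (9) to an optimal policy and to a greedy policy for $Q$. This shows $|V^\star(s_1)-V(s_1)|\le\epsilon$. Applying (9) to $\pi$ then proves the claim.

(b) Lemma B.2(c) gives $|\zeta|\le\bar\zeta$. Lemma B.2(d) then gives
$$\langle|\zeta|-c/2\rangle_\pi\le\langle2\bar\zeta+2H^2u'-c/4\rangle^{\rm tr}_\pi.$$
The right side depends only on values at settled states, so it is the same for later versions.

(c) By (5), $\tilde PY=(1-\tilde P1)(Q-Q^{\rm R})$. Lemma B.2(b,c) therefore gives $|\zeta|\le\sqrt{uPY^2}+2\beta u$. Since $u'\le u$ and $\tilde P'\le2P$,
$$\bar\zeta\le|\zeta|+(1+\sqrt2)\sqrt{u'PY^2}+Hu'\le\psi/4+Hu'.$$
Lemma B.2(d) also gives $\langle c\rangle_\pi^{\rm tr}\ge\frac12\langle c\rangle_\pi-H^2\langle u'\rangle^{\rm tr}_\pi$. Substitute these two bounds into the definition of the certificate. Then use $\langle f\rangle^{\rm tr}_\pi\le2\langle f\rangle_\pi$ on the nonnegative terms. ∎

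The next lemma turns coverage into accuracy. Its requirement on $\eta$ vanishes with the variance, because $\beta$ does.

**Lemma C.3.** *Let $\alpha>0$ and $\eta\ge10^7(\sqrt{\mathcal V\alpha}+H\beta\alpha)$. Suppose that $\langle u\rangle_\pi\le\alpha(1+\langle\Delta\rangle_\pi/\eta)$ for all $\pi$. Then, for all $\pi$,*
$$\langle\Delta\rangle_\pi\le2\langle c\rangle_\pi+\eta,\qquad\langle\psi\rangle_\pi\le(\eta+\langle c\rangle_\pi)/20.$$

*Proof.* Write $D_\pi=\eta+\langle\Delta\rangle_\pi$ and $\omega=\sigma\sqrt u+\beta u$. By Cauchy–Schwarz and $D_\pi/\eta\ge1$,
$$\langle\omega\rangle_\pi\le(\sqrt{\mathcal V\alpha}+\beta\alpha)D_\pi/\eta\le10^{-7}D_\pi.\tag{10}$$
Since $P\xi=0$, equation (8) and Lemma B.2 give
$$|G|\le\omega+\big(1+\tfrac1{2H}\big)P|g|.\tag{11}$$
Also $g(s)=\max_a(G-\Delta)(s,a)$, and some action has zero gap. Hence $|g(s)|\le\max_a(|G|-\Delta)(s,a)$.

Define $W(s)=\max_a(2\omega-\Delta+PW)(s,a)\ge0$, with terminal value $0$. Let $\gamma_h=\frac12(1+\frac1{2H})^{H-h}$, which lies in $[\frac12,1]$. Backward induction using (11) gives $|g|\le\gamma_hW$ at step $h$.

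By (10), $W(s_1)=\max_\pi\langle2\omega-\Delta\rangle_\pi\le\eta$. Since $PW\le W+\Delta$, we have $\mathbb E_\pi W(s_h)\le D_\pi$ for every $h$. It follows that
$$\langle P|g|\rangle_\pi\le HD_\pi,\qquad\langle|G|\rangle_\pi\le2HD_\pi.$$
Because $Y=\xi+g-G$,
$$\langle PY^2\rangle_\pi\le3\langle\sigma^2+\beta P|g|+\beta|G|\rangle_\pi\le3\mathcal V+9H\beta D_\pi.$$
A second application of Cauchy–Schwarz gives
$$\langle\psi\rangle_\pi\le\Big(\frac{16\sqrt{3\mathcal V\alpha}}{\eta}+48\sqrt{\frac{H\beta\alpha}{\eta}}+\frac{8\beta\alpha}\eta\Big)D_\pi\le\frac{D_\pi}{40}.$$
Finally, apply (9) to $\pi$ and to an optimal policy, and use $|\zeta|\le\psi$. This yields
$$\langle\Delta\rangle_\pi\le\langle c\rangle_\pi+(2\eta+\langle\Delta\rangle_\pi)/40,$$
which implies the first claim. Substituting the first claim into $D_\pi/40$ gives the second. ∎

**Lemma C.4.** *Suppose that $Q$ is $\eta$-accurate throughout a call to $\mathrm{Cover}(Q,t,\epsilon)$.*

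*(a) Each run lasts at most $8t\iota$ episodes. Its regret is at most $16\iota t(\epsilon+\eta)+2H\sum_kq_k$, where the sum is over the run.*

*(b) After the call, the current snapshot satisfies $\langle u\rangle_\pi\le\frac\Gamma t(1+\langle c\rangle_\pi/\epsilon)$ for all $\pi$.*

*Proof.* (a) Fix a run with target $z$, and an episode $k$ in it. The choice of $b$ gives $L(s_1)=\epsilon$. We have $L\ge0$, and $L=0$ at unsettled states. By Lemma B.2(a), $L(s)$ is at most $2b$ times the probability that $\pi^k$ visits $z$ from $s$. Consequently,
$$\mathbb E_{\pi^k}L(s_h)\le2bw_k(z)\quad\text{for all }h.$$
Taking $h=1$ gives $w_k(z)\ge N/(2t)$.

At settled states, $\pi^k$ attains the maximum in (6). At unsettled states, the cost is at most $H$ and the other terms of (6) vanish. Summing along the trajectory and using $\tilde P-P\le P/(2H)$, we get
$$\langle c\rangle_{\pi^k}\le bw_k(z)+\langle(\tilde P-P)L\rangle_{\pi^k}-L(s_1)+Hq_k\le2bw_k(z)+Hq_k.$$
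Lemma C.2(a) and the lower bound on $w_k(z)$ now give
$$\langle\Delta\rangle_{\pi^k}\le4t(\epsilon+\eta)\frac{w_k(z)}N+2Hq_k.$$
By Lemma B.1(c), $\sum_kw_k(z)\le2N+2\iota\le4N\iota$ over the run. Both claims follow.

(b) For each step $h$, consider the moment when its last triple has been processed. Let $F$ contain the edges out of step $h$ that are frequent at that moment. Let $u^F(z)$ be the value of $u(z)$ at that moment. Finally, let $w^F_\pi(z)$ be the probability that $\pi$ reaches $z$ using only edges of $F$.

When $z$ is processed, all edges of $F$ at earlier steps are already frequent. So $\tilde w_\pi(z)\ge w^F_\pi(z)/2$. We also have $\langle c\rangle^{\rm tr}_\pi\le2\langle c\rangle_\pi$. After $z$ is processed, $n(z)+1\ge N$. Therefore
$$\Sigma:=\sum_zw^F_\pi(z)u^F(z)\le16SmZ\,\frac{\epsilon+\langle c\rangle_\pi}{t\epsilon}.$$
By Lemma B.2(b), the probability of ever leaving $F$ is at most $\Sigma$. Since $u\le u^F\le1$, we conclude that $\langle u\rangle_\pi\le(1+H)\Sigma$. ∎

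**Lemma C.5.** *Let $\pi$ be greedy for (7) with counts $n$. For any initial state,*
$$\langle\Delta\rangle_\pi\le\Big\langle96\,\sigma\sqrt{\frac\iota{n+1}}+8\min\Big\{H,\frac{60SH^2\iota}{n+1}\Big\}\Big\rangle_\pi.$$

*Proof.* The map $v\mapsto\hat Pv+\max\{3\sqrt{\hat{\mathbb V}(v)\iota/n},9H\iota/n\}$ is coordinatewise nondecreasing on $[0,H]^S$. Indeed, where the first argument of the maximum is the larger one, each partial derivative is at least $\hat p\,(1-3H\sqrt{\iota/(n\hat{\mathbb V}(v))})\ge0$. Lemma B.1(b) and backward induction then give $\bar V\ge V^\star$.

Put $f=\bar V-V^\star\in[0,H]$. Lemma B.1(a) implies $\hat p\le(1+\frac1H)p+2H\iota/n$ and $\hat p\le2p+2\iota/n$. Hence, for $v\in[0,H]^S$,
$$(\hat P-P)f\le\frac{Pf}H+\frac{2SH^2\iota}n,\qquad\hat{\mathbb V}(v)\le2\mathbb V(v)+\frac{2SH^2\iota}n.$$
We also have $\mathbb V(\bar V)\le2\sigma^2+2HPf$ and $6\sqrt{H(Pf)\iota/n}\le Pf/H+9H^2\iota/n$. Combining these bounds with Lemma B.1(b) gives, for $n\ge1$,
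$$\bar Q-r-P\bar V\le\frac2HPf+8\sigma\sqrt{\frac\iota n}+\frac{30SH^2\iota}n.$$
The left side is also at most $H$, including when $n=0$. Now use $f\le\bar V-V^\pi$ and unroll the resulting recursion for $\bar V-V^\pi$. The claim follows from $(1+2/H)^H\le8$ and $1/n\le2/(n+1)$. ∎

### C.3 Bounding the regret of the warm-up

Put
$$\beta_i=H\sqrt{\mathcal V\kappa t_{i+1}},\qquad\eta_i=\theta\sqrt{\mathcal Vt_{i+1}}/t_i.$$
The bound on the length of a run in Lemma C.4(a) does not use accuracy. So phase $i$ ends by episode $N_0+16IZ\iota t_i\le\kappa t_i$. By Lemma C.1(b), $\beta_i$ is a valid value of $\beta$ until the end of phase $i+1$, or of the warm-up if $i=I$. The choice of $\theta$ ensures that $(\alpha,\beta,\eta)=(5\Gamma/t_i,\beta_i,\eta_i)$ meets the numerical condition of Lemma C.3.

By Lemma C.2(b), the stored estimate $Q$ is always $\epsilon$-accurate for the stored value of $\epsilon$. We claim that after phase $i$ at least one of the following holds:

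- **(I)** $\epsilon\le\eta_i$.
- **(II)** With $\beta=\beta_i$, we have $\langle\psi\rangle_\pi\le(\eta_i+\langle c\rangle_\pi)/20$ for all $\pi$ and all versions of $Q$ through the next phase.

Either statement makes $Q$ $\eta_i$-accurate during the next phase. For $i=0$, we have $\langle u\rangle_\pi\le H\le5\Gamma/t_0$, so Lemma C.3 gives (II). Now assume the claim for $i-1$.

*Steps (a) and (b).* After step (a), Lemma C.4(b) gives
$$9H^2\langle u'\rangle_\pi\le9H^2\Gamma\Big(\frac1{t_i}+\frac{\langle c\rangle_\pi}B\Big)\le\frac B{t_i}+\frac{\langle c\rangle_\pi}{20}.$$
In case (II), Lemma C.2(c) then gives $\mathrm{Cert}(Q)\le\eta_{i-1}+B/t_i$. In case (I), the stored $\epsilon$ is at most $\eta_{i-1}$. In both cases, step (b) produces
$$B/t_i\le\epsilon\le\eta_{i-1}+2B/t_i.\tag{12}$$

*Step (c).* Lemma C.2(a) gives $\langle c\rangle_\pi\le2\langle\Delta\rangle_\pi+4\epsilon$. By Lemma C.4(b), the snapshot after step (c) therefore satisfies
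$$\langle u\rangle_\pi\le\frac{5\Gamma}{t_i}\Big(1+\frac{\langle\Delta\rangle_\pi}\epsilon\Big)\quad\text{for all }\pi.\tag{13}$$

*Step (d).* If $\epsilon\le\eta_i$, then (I) holds. Otherwise, (13) allows us to apply Lemma C.3 to $Q'$. So $Q'$ satisfies (II), and its cost $c'$ satisfies $\langle\Delta\rangle_\pi\le2\langle c'\rangle_\pi+\epsilon$. From (13) and $t_i\epsilon\ge B$ we also get
$$9H^2\langle u\rangle_\pi\le(\epsilon+\langle\Delta\rangle_\pi)/40\le(\epsilon+\langle c'\rangle_\pi)/20.$$
Lemma C.2(c) now gives
$$\mathrm{Cert}(Q')\le\max_\pi\big\{(\epsilon+\langle c'\rangle_\pi)/10-\langle c'\rangle_\pi/8\big\}\le\epsilon.$$
Thus $Q'$ is accepted, and (II) holds. This proves the claim.

We have $t_i\eta_{i-1}=\theta\sqrt{\mathcal VK_0}$. There are at most $2IZ$ runs, and Step 1 of the algorithm lasts at most $N_0$ episodes. By (12) and Lemmas C.1(a) and C.4(a), the regret of the warm-up is at most
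$$64IZ\iota\big(\theta\sqrt{\mathcal VK_0}+B\big)+7HZN_0=O\big(\iota\sqrt{\mathcal VZK}+IZ\iota(H\theta+B)\big).\tag{14}$$
Here we used the definition of $K_0$ and $\mathcal V\le2H^2$. The bound remains valid if episode $K$ occurs during the warm-up.

### C.4 Bounding the regret of the optimistic phase

Let $u$ belong to the last snapshot of the warm-up. By (12) and (13),
$$\langle u\rangle_\pi\le\frac{10\Gamma}{K_0}+\frac{5\Gamma}B\langle\Delta\rangle_\pi\quad\text{for all }\pi.\tag{15}$$
Let $n_k$ be the counts used in episode $k$, and put $w^\circ_k=\min\{w_k,2\hat w\}$.

By Lemma B.2(a), a policy reaches $z$ along frequent edges with probability at most $2\hat w(z)$. It uses an infrequent edge with probability at most $\langle u\rangle_\pi$. Hence $\sum_z(w_k-w_k^\circ)(z)\le H\langle u\rangle_{\pi^k}$. In addition, $\sigma\le H$, and the minimum in Lemma C.5 is at most $Hu$. That lemma therefore gives
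$$\langle\Delta\rangle_{\pi^k}\le96\sqrt\iota\sum_z\frac{w_k^\circ(z)\sigma(z)}{\sqrt{n_k(z)+1}}+104H^2\iota\langle u\rangle_{\pi^k}.$$
Since $520H^2\iota\Gamma/B\le1/2$, inequality (15) yields
$$\langle\Delta\rangle_{\pi^k}\le192\sqrt\iota\sum_z\frac{w_k^\circ(z)\sigma(z)}{\sqrt{n_k(z)+1}}+\frac{2080H^2\Gamma\iota}{K_0}.\tag{16}$$
We split the sum over $(k,z)$ into two parts.

*Terms with $n_k(z)<\ell_I(z)$.* Put $\ell_{-1}=0$. The episodes with $\ell_j\le n_k(z)<\ell_{j+1}$ form an interval that contains at most $\ell_{j+1}$ visits to $z$. By Lemma B.1(c), they contribute at most
$$\sigma(z)\frac{2\ell_{j+1}+2\iota}{\sqrt{\ell_j+1}}\le\sigma(z)\big(4\sqrt{K_z}+2\iota\big).$$
Moreover, $\sigma(z)^2\hat w(z)\le2\sigma(z)^2\bar w(z)\le2\mathcal V$. Hence $\sigma(z)\sqrt{K_z}=O(\sqrt{\mathcal VK/Z}+H)$. These terms sum to $O(I\sqrt{\mathcal VZK}+IHZ\iota)$.

*Terms with $n_k(z)\ge\ell_I(z)$.* Here $n_k(z)\ge K_z/2$. Let $\Sigma_k(z)=\sum_{j\le k}w_j^\circ(z)$, where the sum is over the optimistic phase. The episodes before the last refresh contribute at most $2n_k(z)+2\iota$, by Lemma B.1(c). The later ones contribute at most $2\hat w(z)\lceil K/Z\rceil\le4n_k(z)$. Thus $1+\Sigma_k(z)\le6\iota(n_k(z)+1)$, and over these terms
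$$\sum_k\frac{w_k^\circ(z)}{n_k(z)+1}\le6\iota\sum_k\frac{w^\circ_k(z)}{1+\Sigma_k(z)}\le6\iota\log(1+K)\le6\iota^2.$$
Since $\sum_{k,z}w_k^\circ(z)\sigma(z)^2\le\mathcal VK$, Cauchy–Schwarz bounds their total contribution by $\iota\sqrt{6\mathcal VZK}$.

Finally, sum (16) and add (14). Using $I=O(\iota)$ and $K/K_0\le I^2Z\theta^2$, we obtain
$$\mathrm{Regret}(T)=O\big(\sqrt{\mathcal VZK\iota^3}\big)+\tilde O(H^2\Gamma Z\theta^2).$$
We have $\Gamma=\tilde O(H^4S^4A^2)$ and $\kappa=\tilde O(HS^2A)$, so the last term is $\tilde O(H^{20}S^{15}A^8)$. This proves Theorem 3.1. ∎

## D Proofs of the Lower Bounds

### D.1 Proof of Theorem 3.2

Let $J$ be the minimum in the statement. We may assume $J\ge1$. Put $d_j=(8R)^{-j}$.

**Step 1: Constructing the MDPs.** The initial states are $1,\dots,J$. At state $j$, action 1 earns $d_j$ and leads to a sink with zero reward. All other actions earn zero and lead to a common hub.

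At the hub, action 1 stays there. The other actions enter a complete binary tree of depth $D=\lfloor\log_2(S/3)\rfloor$, in which actions select children. Every action at a leaf leads to the sink. There is also a goal state, which earns $1$ and then leads to the sink. All other rewards are zero. From step 2 onward, the construction uses $2^{D+1}+2\le S$ states.

Call a triple an *arm* if its state is a leaf and its step lies in $\{D+3,\dots,H-1\}$. The number of arms is
$$M=2^DA(H-D-3)\ge HSA/12\ge4.$$
All routes to the arms pass through the hub at step 2. Hence a given policy can play at most one arm.

This defines a deterministic MDP $\mathcal M_0$, in which the goal is unreachable. For an arm $z$ and $j\in[J]$, let $\mathcal M_{z,j}$ be the same MDP, except that $z$ leads to the goal with probability $2d_j$. In $\mathcal M_{z,j}$ we have $\mathbb Q^\star\le2d_j$.

The adversary presents the states $1,\dots,J$ in consecutive blocks of $\tau=\lfloor K/J\rfloor\ge K/(2J)$ episodes. Any remaining episodes start at state $J$.

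**Step 2: Earlier blocks contain few samples.** In $\mathcal M_0$, playing an arm before block $j$ incurs regret at least $d_{j-1}$. The total expected regret in $\mathcal M_0$ is at most $R$. So the expected number of plays of $z$ before block $j$ is at most $R/d_{j-1}$.

Couple the runs in $\mathcal M_0$ and $\mathcal M_{z,j}$ so that they agree until the goal is first reached. They separate before block $j$ with probability at most $2d_jR/d_{j-1}=1/4$.

**Step 3: Each block must revisit each arm.** Let $x$ be the probability in $\mathcal M_0$ that $z$ is not played in block $j$. By the coupling, this event has probability at least $x-1/4$ in $\mathcal M_{z,j}$. On the event, every episode of the block incurs regret at least $d_j$ in $\mathcal M_{z,j}$. Therefore
$$(x-1/4)\,\tau d_j\le R\big(1+\sqrt{2d_jK}\big).$$
The choice of $J$ gives $d_jK\ge(8R)^{4J}\ge(20RJ)^2$. Hence
$$x-\frac14\le\frac{5RJ}{\sqrt{d_jK}}\le\frac14.$$

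Thus, in $\mathcal M_0$, each block contains at least $M/2$ distinct arms in expectation. Distinct arms require distinct policies, so
$$\mathbb E[N_{\rm switch}]\ge J(M/2-1)\ge JM/4\ge JHSA/48.\qquad\blacksquare$$

### D.2 Proof of Theorem 3.4

At the initial state, both actions earn zero. They lead to a state $x$ with probability $p$, and otherwise to a state $y$. Both actions at $y$ earn $1$. At $x$, one unknown action earns $1$ and the other earns $0$. Since $V^\star(x)=V^\star(y)=1$, we have $\mathbb Q^\star=0$ for every $p$.

Let $\rho=\lceil16R\rceil+1\le18R$. Fix $n=\rho^j$ with $j\ge0$ and $\rho n\le K$. Let $E_j$ be the event that, in the run with $p=0$, no batch ends at an episode in $\{n+1,\dots,\rho n\}$.

Now take $p=1/(2n)$ and choose the good action at $x$ uniformly at random. With probability at least $1/2$, the state $x$ does not appear in the first $n$ episodes. This event is independent of the good action and of the learner's random seed.

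If both this event and $E_j$ occur, then the policies of episodes $n+1,\dots,\rho n$ are those of the run with $p=0$. They do not depend on the good action, so each has average regret $p/2$. It follows that
$$R\ge\Pr(E_j)\cdot\frac12\cdot(\rho-1)n\cdot\frac1{4n}\ge2R\Pr(E_j).$$
So in the deterministic MDP with $p=0$, each of these $\lfloor\log K/\log\rho\rfloor$ disjoint intervals contains the end of a batch with probability at least $1/2$. ∎

## E Proof of Theorem 3.3

We again work on $\mathcal E$, with $w_k$ computed from the initial state of episode $k$.

**Part (a).** Use (7) from the first episode, and refresh whenever a count reaches one of $1,\rho,\rho^2,\dots$. This causes at most $Z(1+\log K/\log\rho)$ switches. Applying Lemma B.1(c) between consecutive powers of $\rho$ gives
$$\sum_k\frac{w_k(z)}{n_k(z)+1}\le(2+\log_2K)(2\rho+2\iota)=O(\rho\iota^2).$$
By Lemma C.5 and Cauchy–Schwarz, the regret is $O(\sqrt{\rho\mathcal VZK\iota^3}+\rho SH^2Z\iota^3)$.

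**Part (b).** Keep the settling rule in force in all episodes. The proof of Lemma C.1(a) does not depend on the initial states.

A triple has at most $N_0$ visits when it settles, and its settling edge accounts for at least $4\iota$ of them. By Lemma B.1(a), this edge has $p\ge\hat p/4\ge1/(4SZ)$. Hence $|\xi|\le2\sqrt{SZ\bar{\mathbb Q}}$ on it, and
$$|Q^{\rm R}-Q^\star|\le\beta:=2H\sqrt{SZ\bar{\mathbb Q}}.$$

Take a snapshot at the start, and a new one whenever a count reaches one of the numbers $\lceil K^{1-2^{-j}}\rceil$, $0\le j\le I$. At settled states, act greedily with respect to
$$\bar Q=Q^{\rm R}+\min\big\{\beta,\ \tilde PX+4\beta\sqrt u\big\},\qquad X_z(s')=r(z)+\bar V(s')-Q^{\rm R}(z),$$
where $\bar V=\max_a\bar Q$. Snapshots and settling together cause $O(ZI)$ switches.

Suppose that $V^\star\le\bar V\le V^\star+2\beta$ at the next step. Then $\sqrt{PX^2}\le\sqrt{\bar{\mathbb Q}}+3\beta\le4\beta$. Lemma B.2(c) therefore gives
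$$r+P\bar V\le Q^{\rm R}+\tilde PX+4\beta\sqrt u\le r+P\bar V+8\beta\sqrt u.$$
Backward induction shows that $Q^\star\le\bar Q\le Q^\star+2\beta$ and $\bar Q-r-P\bar V\le8\beta\sqrt u$ everywhere. At an unsettled state, the action played falls short of $\bar V$ by at most $H+2\beta$. Telescoping gives
$$\langle\Delta\rangle_{\pi^k}\le8\beta\langle\sqrt u\rangle_{\pi^k}+(H+2\beta)q_k.$$
As in Appendix C.4, Lemma B.1(c) gives
$$\sum_k\frac{w_k(z)}{\sqrt{n_k(z)+1}}\le(I+2)\big(4\sqrt K+2\iota\big).$$
Together with $u\le4Sm/(n_k+1)$ and $\sum_kq_k\le3ZN_0$, this bounds the regret by $\tilde O(\mathrm{poly}(S,A,H)(1+\sqrt{\bar{\mathbb Q}K}))$. ∎
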